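# The Price of Controlling the Smoothness of Graph Convolutional Network Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Baker, Hauck and Wang [arXiv:2410.14604] showed that a bias in the dominant eigenspace can set the normalized smoothness of the output of a graph convolutional layer. We ask what it costs to keep this smoothness below a level $t$ at every layer. The cost is a faster decay of the non-smooth component, which the control is meant to protect. We have three main results. (1) We give an exact formula, on every connected graph, for the best decay factor $\rho(t)$ over all widths, controls and weights of norm at most one. It replaces the eigenvalue $\lambda$ in the over-smoothing criterion of Oono and Suzuki. (2) We show that $1-\rho(t)$ is governed by the small subsets of the graph. On cycles, a leaky ReLU of slope $a\le 1/2$ obeys the cube-root law $(1-\rho(0))^3\sim(1/a-1)^2(1-\lambda)$. (3) Larger weights can restore the magnitude of the features, but a cost may remain. At level $0$, on large tori and bounded-degree planar graphs, any nonzero shared symmetric weight matrix concentrates the features on a vanishing fraction of the nodes, for almost every input.

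## 1. Introduction

Fix a connected undirected graph on $n$ nodes that is not complete. Add a loop at each node, and let $\tilde A$ and $d_1,\dots,d_n$ be the resulting adjacency matrix and degrees. The message-passing matrix $G_{ij}=\tilde A_{ij}/\sqrt{d_id_j}$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Its dominant eigenspace $\mathcal M$ is spanned by a positive unit vector $e$. We study features $H^l\in\mathbb R^{d\times n}$ given by

$$H^l=\sigma(Z^l),\qquad Z^l=W^lH^{l-1}G+\alpha^le^\top. \tag{1}$$

Here $\sigma(x)=\max\{x,ax\}$ is ReLU if $a=0$ and leaky ReLU if $0<a<1$. For $\alpha^l=0$ this is the graph convolutional network (GCN) of [2]. The term $\alpha^le^\top$, with $\alpha^l\in\mathbb R^d$, is the smoothness control term (SCT) of Wang et al. [1].

There are two ways to measure smoothness. The first is the distance $\|H\|_\perp=\|H-Hee^\top\|_F$ to $\mathcal M$. With $\lambda=\max_{i\ge2}|\lambda_i|$, it satisfies [3, 1]

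$$\|H^l\|_\perp\le\lambda\,\|W^l\|_2\,\|H^{l-1}\|_\perp. \tag{2}$$

Weights of norm at most $\omega$ therefore cause over-smoothing if $\omega\lambda<1$. The second measure is the normalized smoothness $s(h)=|\langle h,e\rangle|/\|h\|$ of a channel $h$, that is, of a row of $H$. Wang et al. prove that the SCT moves $s(h)$ through an interval, which for leaky ReLU is all of $[0,1)$.

Their result concerns a single layer. The SCT does not appear in (2), and with a linear activation it has no effect on $\|H^l\|_\perp$. This suggests that the control is free, and leads to our question:

> *If the normalized smoothness is kept at most $t$ at every layer, how much of the non-smooth component can survive?*

The answer can be far smaller than (2) allows. On a cycle with $10^4$ nodes, $1-\lambda\approx1.3\times10^{-7}$. With $a=0.01$ and $t=0$, the best network with weights of norm at most one, of any width, loses between 8% and 11% per layer in the long run.

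### 1.1. Our Contribution

- We give an exact formula for the optimal decay factor $\rho(t)$ and show that a network with shared weights attains it. When $\lambda_2>|\lambda_n|$, we also identify the levels at which the control is free. See Section 3.
- We bound $1-\rho(t)$ on both sides by a minimum over sets of nodes, and a one-channel network achieves the upper bound. This gives the order of $1-\rho(t)$ on tori at every level, and its exact asymptotics on cycles at level $0$. See Section 4.
- For shared symmetric weights of any norm, we bound the spread of deep features at level $0$. The bound is independent of the width and the weights, and its exponent is sharp on tori. See Section 5.

### 1.2. Additional Related Works

Cai and Wang [4] prove an analogue of (2) for the Dirichlet energy, and Zhang et al. [5] extend (2) to other activations. Their rates are spectral. PairNorm [6] and mean subtraction [7] also remove the smooth component. The analyses of centering in [7, 8] use linear layers and find convergence to leading eigenvectors. Di Giovanni et al. [9] study symmetric weights, obtaining limits for linear models and energy monotonicity for nonlinear ones. We are not aware of an earlier decay rate under a constraint on the normalized smoothness.

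Several of our tools are classical. The duality in Section 3 follows von Neumann's growth model [10], with Douglas's factorization lemma [11]. The truncation in Lemma 4.1(ii) is the spectral profile argument of Goel, Montenegro and Tetali [12]. Section 5 adapts the period-two property of symmetric threshold networks [14], the monotonicity of nonlinear power iterations [15], and the IMS localization formula [16]. The parameter $\theta$ used there is modeled on Yu's property A [17].

### 1.3. Notation and Organization

**Notation.** Unmarked norms and inner products are Euclidean or Frobenius, $\|\cdot\|_2$ is the operator norm, and $\odot$ is the Hadamard product. The operations $|x|$ and $x^\pm=\max\{\pm x,0\}$ act entrywise. We write $z_\perp=z-\langle z,e\rangle e$ and $\|z\|_\perp=\|z_\perp\|$, and apply these to matrices row by row. The volume of a set of nodes is $\pi(S)=\sum_{i\in S}e_i^2$. We put

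$$\kappa=\frac{1-a}{a}\in(0,\infty],\qquad p(H)=\frac{\|\,|H|e\,\|}{\|H\|},$$

with the convention $\infty\cdot0=0$. We call $p$ the *spread*. A channel supported on $S$ has $s(h)^2\le p(h)^2\le\pi(S)$.

**Organization.** Section 2 defines $\rho(t)$, and Sections 3–5 state the results. The proofs are in the appendices.

## 2. Preliminaries and Existing Results

Since the graph is not complete, $\lambda>0$. An edge gives a singular $2\times2$ principal submatrix of $G$, so $\lambda_n\le0$. Positivity of the signless Laplacian gives $1+\lambda_n\ge2/\max_id_i$.

The Dirichlet energy is

$$\|f\|_E^2=\langle f,(I-G)f\rangle=\tfrac12\sum_{i,j}G_{ij}e_ie_j\,(f_i/e_i-f_j/e_j)^2 .$$

Hence $\|(f-ce)^+\|_E\le\|f\|_E$ for every $c\in\mathbb R$.

The geometric results of [1, Propositions 3.2 and 3.3] rest on $\langle z^+,z^-\rangle=0$. This gives $\langle (z^+)_\perp,(z^-)_\perp\rangle=-\langle z^+,e\rangle\langle z^-,e\rangle$. Expanding $z=z^+-z^-$ and $\sigma(z)=z^+-az^-$, we obtain

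$$\|z\|_\perp^2-\|\sigma(z)\|_\perp^2=(1-a^2)\|z^-\|_\perp^2+2(1-a)\langle z^+,e\rangle\langle z^-,e\rangle\ge0. \tag{3}$$

**Definition 2.1.** Let $0\le t<1$. A vector $z$ is *$t$-admissible* if $|\langle\sigma(z),e\rangle|\le t\|\sigma(z)\|$. A network (1), together with its input, is *$t$-controlled* if all rows of all $Z^l$ are $t$-admissible. Define

$$\rho(t)=\limsup_{L\to\infty}\Big(\sup\|H^L\|_\perp\Big)^{1/L},$$

where the supremum is over $t$-controlled networks of depth $L$ and any width, with $\|H^0\|_\perp\le1$ and all $\|W^l\|_2\le1$.

By (2), $\rho(t)\le\lambda$. Since the $\alpha^l$ are arbitrary, the definition covers every way of computing or learning the SCT.

## 3. The Optimal Decay Factor: A Variational Characterization

For a positive definite operator $P$ on $\mathcal M^\perp$, let $\|z\|_P^2=\langle z_\perp,Pz_\perp\rangle$. The choices $P=I$ and $P=I-G$ give the smoothness measures of [3] and [4]. Optimizing over $P$ gives the exact rate.

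**Theorem 3.1.** *For all $0\le a<1$ and $0\le t<1$,*

$$\rho(t)=\inf_{P\succ0}\ \sup\left\{\frac{\|G\sigma(z)\|_P}{\|z\|_P}:\ z\text{ is $t$-admissible},\ z_\perp\ne0\right\}. \tag{4}$$

*If $\rho(t)>0$, some $t$-controlled network of width at most $\binom n2+1$, with one shared weight matrix of norm at most one, has $H^0_\perp\neq0$ and $H^l=\rho(t)^lH^0$ for all $l$.*

Rescaling the weights gives a sharp over-smoothing criterion.

**Corollary 3.2.** *Every $t$-controlled network with $\sup_l\|W^l\|_2\le\omega$ satisfies $\|H^l\|_\perp\to0$ if and only if $\omega\rho(t)<1$.*

The control is free only when it can keep an eigenvector within a linear piece of $\sigma$.

**Proposition 3.3.** *Suppose $\lambda_2>|\lambda_n|$, and let*

$$t_*=\min\{s(h):\ h\ge0,\ h_\perp\ne0,\ Gh_\perp=\lambda_2h_\perp\}.$$

*Then $\rho(t)=\lambda$ if and only if $t\ge t_*$.*

On long cycles, $t_*$ tends to $\sqrt{2/3}$, the normalized smoothness of $1+\cos$.

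## 4. How the Graph Determines the Price

In this section $0\le a\le1/2$, so $\kappa\ge1$. For a nonempty set $S$ of nodes, let

$$\mu(S)=\min\{\|f\|_E^2:\ \|f\|=1,\ f\text{ is supported on }S\}.$$

### 4.1. ReLU and Leaky ReLU at Every Level

A channel can have small normalized smoothness because its signs cancel, or because it lives on a small set. The activation penalizes the first option, and message passing penalizes the second.

**Lemma 4.1.** *Let $h=\sigma(z)$ and $\|h\|=1$.*

*(i) We have $\|z\|_\perp^2-\|h\|_\perp^2\ge\frac\kappa2\big(p(h)^2-s(h)^2\big)$.*

*(ii) Some nonempty $S$ with $\pi(S)\le4p(h)^2$ satisfies $\|h\|_\perp^2-\|Gh\|_\perp^2\ge\frac{1+\lambda_n}2\,\mu(S)$.*

The best compromise between the two losses is measured by

$$\Psi(v)=\min\Big\{1,\ \min_{S\ne\emptyset}\big[\mu(S)+\kappa\,(\pi(S)-v)^+\big]\Big\}.$$

**Theorem 4.2.** *For every $0\le t<1$,*

$$\frac{1+\lambda_n}{20}\,\Psi(4t^2)\ \le\ 1-\rho(t)\ \le\ 2\,\Psi(t^2/2).$$

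*The upper bound already holds for networks with one channel and $W^l=1$.*

For ReLU, only sets of volume at most $v$ count in $\Psi(v)$, so the price is the spectral profile of the graph. Leaky ReLU may use larger sets, at a cost of $\kappa$ per unit of excess volume.

### 4.2. Leaky ReLU at Level Zero

At level $0$ we can also identify the leading constant. For $0\le\gamma<\infty$, let

$$\nu(\gamma)=\min\{\|f\|_E^2+\gamma\langle f,e\rangle^2:\ f\ge0,\ \|f\|=1\}.$$

**Proposition 4.3.** *Let $a>0$, and let $k\ge1$ be an integer with $2\lambda_n^{2k}\le1+\lambda_n$. Then*

$$\frac{\nu(\kappa)}{1+2k\,\nu(\kappa)}\le1-\rho(0)\le\nu(\kappa).$$

Thus $1-\rho(0)\sim\nu(\kappa)$ along any family of bounded-degree graphs with $\nu(\kappa)\to0$.

### 4.3. Implications for Tori and Cycles

Let $\mathbb Z_m^D$ be the $D$-dimensional torus with $m\ge4$ and $n=m^D$. It has $1-\lambda\asymp n^{-2/D}$.

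**Corollary 4.4.** *(i) On $\mathbb Z_m^D$, with constants depending only on $D$,*

$$1-\rho(t)\asymp\min\big\{1,\ (t^2n)^{-2/D},\ (an)^{-2/(D+2)}\big\},$$

*where a negative power of zero is $\infty$.*

*(ii) On the $n$-cycle, for fixed $a>0$ and $n\to\infty$,*

$$1-\rho(0)\sim\Big(\frac{4\pi^2\kappa^2}{3n^2}\Big)^{1/3}\sim\kappa^{2/3}(1-\lambda)^{1/3}.$$

## 5. Weights of Arbitrary Norm

Multiplying the weights by a constant can undo the decay, but it does not change the shape of the features. We now study this shape when the weights are shared and symmetric, as in [9].

Let $0<a<1$. The function $\alpha\mapsto\langle\sigma(z+\alpha e),e\rangle$ is an increasing bijection of $\mathbb R$. The requirement $H^le=0$ therefore determines the SCT uniquely. Define

$$\theta=\min\big\{\|G-\Phi\odot G\|_2+\|\Phi\odot ee^\top\|_2:\ \Phi\succeq0,\ \Phi_{ii}=1\text{ for all }i\big\}.$$

This number is small when the graph can be cut into pieces of small volume with little effect on $G$.

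**Theorem 5.1.** *Let $W^l=W$ be any nonzero symmetric matrix, of any size, and let the network be $0$-controlled. For all inputs outside a countable union of proper linear subspaces,*

$$\limsup_{l\to\infty}\,p(H^l)^2\le\frac{96\,\theta}{a(1-a)^2\lambda^2}.$$

**Corollary 5.2.** *Fix $0<a\le1/2$. For almost every input, the left side above is*

*(i) $O(n^{-2/(D+2)})$ on $\mathbb Z_m^D$, for fixed $D$;*

*(ii) $O(1/\log n)$ on planar graphs of bounded degree.*

*On large tori, the order in (i) is attained on a nonempty open set of inputs when $d=1$ and $W=1$.*

To interpret this, let $x_i$ be the $i$-th column of $H$ divided by $e_i$. The root mean square of $\|x_i\|$ under $\pi$ is $\|H\|$, and its mean is at most $\sqrt d\,p(H)\|H\|$. By Markov's inequality,

$$\pi\{i:\ \|x_i\|\ge\varepsilon\|H\|\}\le\sqrt d\,p(H)/\varepsilon .$$

At fixed width, almost all nodes of these graphs thus receive features that are negligible on the scale of $H$, although every channel has normalized smoothness $0$. This is an effect of the activation. Without it, the same network on a torus tends to sinusoids that extend over the whole graph.

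## 6. Concluding Remarks

We have shown that the normalized and unnormalized smoothness cannot be controlled independently in a deep GCN. Keeping the first low forces the second to decay at a rate set by the small subsets of the graph.

The results have limits. The factor $\rho(t)$ is a best case over inputs and weights, so a trained network may do worse. Theorem 4.2 loses constants in both the value and the level, and its lower bound weakens as $\lambda_n\to-1$. Theorem 5.1 is proved only for shared symmetric weights at level $0$. We have not treated skip connections or run experiments.

## Appendix A. Proofs in Section 3

**Proof of Theorem 3.1.** Let $\beta$ be the right side of (4), and let $\beta_P$ be the supremum for a given $P$. Extend $\|\cdot\|_P^2$ to matrices by summing over rows. By (3), $z_\perp=0$ implies $\sigma(z)_\perp=0$. A $t$-controlled network with weights of norm at most one therefore satisfies

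$$\|Z^{l+1}\|_P\le\|H^lG\|_P\le\beta_P\|Z^l\|_P .$$

Also $\|H^L\|_\perp\le\|Z^L\|_\perp$ and $\|Z^1\|_\perp\le\|H^0\|_\perp$. The two seminorms are equivalent with constants independent of the width. Hence $\rho(t)\le\beta$, and we may assume $\beta>0$.

Consider the symmetric operators on $\mathcal M^\perp$ given by

$$C_z=G\sigma(z)_\perp\sigma(z)_\perp^\top G-\beta^2z_\perp z_\perp^\top,\qquad z\text{ $t$-admissible},\quad\|z\|_\perp=1 .$$

They form a compact set. Indeed, write $z=z_\perp+ce$. For large $|c|$, uniformly in $z_\perp$, the vector $z$ has one sign. Then either $\sigma(z)=0$, in which case $C_z$ does not depend on $c$, or $s(\sigma(z))=|c|/\sqrt{1+c^2}>t$. So $c$ can be restricted to a bounded interval, and admissibility is a closed condition.

Suppose that the convex hull of the $C_z$ contains no positive semidefinite operator. Strict separation gives $P\succeq0$ with $\max_z\langle P,C_z\rangle<0$. Adding a small multiple of $I$ makes $P\succ0$ and preserves this inequality. Then $\beta_P<\beta$, a contradiction.

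By Carathéodory's theorem, $\sum_{j=1}^dw_jC_{z_j}\succeq0$ for some $w_j>0$ and $1\le d\le\binom n2+1$. Let $Z$ have rows $\sqrt{w_j}\,z_j$, and put $H=\sigma(Z)$. Then

$$\|\beta Z_\perp x\|\le\|H_\perp Gx\|\qquad\text{for all }x\in\mathbb R^n .$$

In particular $H_\perp\ne0$. The map $H_\perp Gx\mapsto\beta Z_\perp x$ is well defined and extends to a matrix $W$ with $\|W\|_2\le1$. With $\alpha=\beta Ze-WHe$, we get $WHG+\alpha e^\top=\beta Z$.

The input $H^0=H$ and the controls $\alpha^l=\beta^{l-1}\alpha$ now give a $t$-controlled network with $H^l=\beta^lH$. Hence $\rho(t)\ge\beta$. ∎

Corollary 3.2 follows from the positive homogeneity of $\sigma$.

**Proof of Proposition 3.3.** If $h$ attains $t_*$, then $\sigma\big(Gh-(1-\lambda)\langle h,e\rangle e\big)=\lambda h$. Hence $\rho(t)=\lambda$ for $t\ge t_*$.

Conversely, let $\rho(t)=\lambda$ and take $Z,H$ from the previous proof. Then

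$$\lambda\|Z\|_\perp\le\|HG\|_\perp\le\lambda\|H\|_\perp\le\lambda\|Z\|_\perp,$$

so equality holds throughout. Every row $h$ of $H$ thus satisfies $Gh_\perp=\lambda_2h_\perp$, and by (3) either $h\ge0$ or $h\le0$. A row with $h_\perp\ne0$ gives $t\ge s(h)\ge t_*$. ∎

## Appendix B. Proofs in Section 4

**Proof of Lemma 4.1.** For $a=0$ we have $p(h)=s(h)$, and (i) follows from (3). For $a>0$, the last term of (3) equals

$$2\kappa\langle h^+,e\rangle\langle h^-,e\rangle=\tfrac\kappa2\big(p(h)^2-s(h)^2\big).$$

For (ii), write $p=p(h)$, let $f=(|h|-e/(4p))^+$, and let $S$ be the support of $f$. Then $p\ge\sum_{i\in S}e_i|h_i|\ge\pi(S)/(4p)$. The inequality $((x-c)^+)^2\ge x^2-2cx$, valid for $x,c\ge0$, gives $\|f\|^2\ge1/2$. Since $I-G^2\succeq(1+\lambda_n)(I-G)$,

$$\|h\|_\perp^2-\|Gh\|_\perp^2=1-\|Gh\|^2\ge1-\|G|h|\|^2\ge(1+\lambda_n)\,\||h|\|_E^2 .$$

Finally, $\||h|\|_E^2\ge\|f\|_E^2\ge\mu(S)/2$. ∎

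We next construct one-channel networks. For $a>0$, put

$$q(h)=\langle h,\sigma^{-1}(h)\rangle=\|h\|^2+\kappa\|h^-\|^2 .$$

Then $\nabla q=2\sigma^{-1}$ and $\|h\|^2\le q(h)\le\|h\|^2/a$. We use the same notation for matrices. For $a=0$, put $q(h)=\|h\|^2$ on the domain $h\ge0$.

**Lemma B.1.** *(i) If $0<\gamma<\infty$ and $\nu(\gamma)<1$, there are $h\ne0$ and $r\ge1-\nu(\gamma)$ with*

$$\sigma(Gh-\gamma\langle h,e\rangle e)=rh,\qquad s(h)^2\le\nu(\gamma)/\gamma.$$

*(ii) If $a>0$ and $\nu(\kappa)<1$, there are a nonzero $h\perp e$ and $\alpha\in\mathbb R$ with $\sigma(Gh+\alpha e)=rh$, where $r=\langle h,Gh\rangle/q(h)\ge1-\nu(\kappa)$.*

*Proof.* (i) Let $K=G-\gamma ee^\top$, and let $h$ maximize $\langle h,Kh\rangle/q(h)$, with value $r$. Testing with a minimizer for $\nu(\gamma)$ gives $r\ge1-\nu(\gamma)>0$.

For $a>0$, stationarity gives $Kh=r\sigma^{-1}(h)$. For $a=0$, it gives $(Kh)_i=rh_i$ where $h_i>0$, and $(Kh)_i\le0$ elsewhere. In both cases $\sigma(Kh)=rh$. Moreover,

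$$\gamma\langle h,e\rangle^2=\langle h,Gh\rangle-rq(h)\le(1-r)\|h\|^2\le\nu(\gamma)\|h\|^2 .$$

(ii) Let $f$ attain $\nu(\kappa)$, and put $c=1+(\kappa-1)\langle f,e\rangle^2\ge1$. Since $(f_\perp)^-\le\langle f,e\rangle e$, we have $q(f_\perp)\le c$. Also $\langle f_\perp,Gf_\perp\rangle=c-\nu(\kappa)>0$. The maximum $r$ of $\langle h,Gh\rangle/q(h)$ over $h\perp e$ is therefore at least $1-\nu(\kappa)$. A maximizer satisfies $Gh+\alpha e=r\sigma^{-1}(h)$ for a Lagrange multiplier $\alpha$. ∎

In either case, $h^l=r^lh$ is the feature sequence of a network with $W^l=1$.

**Proof of Theorem 4.2.** *Lower bound.* We take $P=I$ in (4). Let $z$ be $t$-admissible with $h=\sigma(z)\ne0$, and scale so that $\|h\|=1$. With $S$ from Lemma 4.1, put

$$x=\tfrac{1+\lambda_n}2\,\mu(S),\qquad y=\tfrac\kappa8\,(\pi(S)-4t^2)^+ .$$

That lemma and $\|h\|_\perp\le1$ give

$$\frac{\|Gh\|_\perp^2}{\|z\|_\perp^2}\le\frac{\|h\|_\perp^2-x}{\|h\|_\perp^2+y}\le\frac{1-x}{1+y}\le\frac1{1+x+y}.$$

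We have $x+y\ge u$, where $u=(1+\lambda_n)\Psi(4t^2)/8\le1/8$. Hence $\rho(t)\le(1+u)^{-1/2}\le1-2u/5$.

*Upper bound.* Let $\psi=\Psi(t^2/2)$. We may assume $\psi<1/2$. A minimizer for $\mu(S)$ can be taken nonnegative, so

$$\nu(\gamma)\le\mu(S)+\gamma\,\pi(S). \tag{5}$$

Thus $\nu(\gamma)-\gamma t^2/2\le\psi$ for all finite $\gamma\in(0,\kappa]$. For such $\gamma$,

$$\nu(\gamma)\ge\gamma t^2\quad\Longrightarrow\quad\nu(\gamma)\le2\psi<1. \tag{6}$$

If $\nu(\gamma)=\gamma t^2$ for one of these $\gamma$, Lemma B.1(i) gives $s(h)\le t<1$ and $r\ge1-2\psi$, as required.

Suppose there is no such $\gamma$. The function $\nu$ is continuous, and $\nu(\gamma)\ge\min\{\gamma,1-\lambda_2\}>\gamma t^2$ for small $\gamma>0$. So the hypothesis of (6) holds for all finite $\gamma\in(0,\kappa]$. Since $\nu(\gamma)\ge\gamma\min_ie_i^2$, this forces $\kappa<\infty$. Lemma B.1(ii) then gives $s(h)=0$ and $r\ge1-2\psi$. ∎

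**Proof of Proposition 4.3.** The upper bound follows from Lemma B.1(ii), or is trivial if $\nu(\kappa)\ge1$.

For the lower bound, let $\bar G=(G^2)^{1/2}$, and let $1-\varepsilon$ be the maximum of $\langle h,\bar Gh\rangle/q(h)$ over $h\perp e$. In a $0$-controlled network with weights of norm at most one, for $l\ge2$,

$$q(H^l)=\langle H^l,W^lH^{l-1}G\rangle\le\|H^l\bar G^{1/2}\|\,\|H^{l-1}\bar G^{1/2}\|\le(1-\varepsilon)\sqrt{q(H^l)q(H^{l-1})}.$$

Hence $1-\rho(0)\ge\varepsilon$.

Take a maximizer $h$ with $q(h)=1$. Then $\varepsilon=w+\kappa\|h^-\|^2$, where $w=\langle h,(I-\bar G)h\rangle$. Put $g=G^kh$. For $x\in[\lambda_n,1]$,

$$x^{2k}(1-x)\le1-|x|,\qquad1-x^{2k}\le2k(1-|x|).$$

Therefore $\|g\|_E^2\le w$ and $\|g\|^2\ge\|h\|^2-2kw$. Since $g\perp e$ and $g^-\le G^kh^-$, we also have $\langle g^+,e\rangle=\langle g^-,e\rangle\le\|g^-\|\le\|h^-\|$. It follows that

$$\|g^+\|_E^2+\kappa\langle g^+,e\rangle^2\le\varepsilon,\qquad\|g^+\|^2\ge1-2kw-(\kappa+1)\|h^-\|^2\ge1-2k\varepsilon .$$

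So $\nu(\kappa)(1-2k\varepsilon)\le\varepsilon$, which gives the claim. ∎

**Proof of Corollary 4.4.** (i) All constants depend only on $D$. The eigenvalues of $I-G$ are $\frac2{2D+1}\sum_j(1-\cos(2\pi x_j/m))$ for $x\in\mathbb Z_m^D$. At most $\max\{1,Cn\tau^{D/2}\}$ of them are below $\tau$.

A unit vector supported on $S$ has all its Fourier coefficients of squared modulus at most $|S|/n$. If $|S|\le n/2$ and $\tau=c|S|^{-2/D}$ with $c$ small, at least half of its squared norm lies at eigenvalues $\ge\tau$. Hence

$$\mu(S)\gtrsim|S|^{-2/D}\qquad\text{for }|S|\le n/2. \tag{7}$$

Conversely, a product of sines shows that a cube of side $\ell$ has $\mu(S)\lesssim\ell^{-2}$.

Let $\tau_0\ge n^{-2/D}$ be the minimum in the statement. If $t>1/4$, then $\tau_0\lesssim1-\lambda\le1-\rho(t)$. If $t\le1/4$, we bound the term of each $S$ in $\Psi(4t^2)$.

- If $\pi(S)>1/2$, it is at least $1/4$.
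- If $\pi(S)\le8t^2$, it is $\gtrsim(t^2n)^{-2/D}$ by (7).
- Otherwise it is $\gtrsim|S|^{-2/D}+|S|/(an)\gtrsim(an)^{-2/(D+2)}$.

Theorem 4.2 now gives $1-\rho(t)\gtrsim\tau_0$.

For the upper bound, assume $\tau_0\le1/4$ and take a cube $S$ of side $\lfloor\tau_0^{-1/2}/2\rfloor$. Then $\mu(S)\lesssim\tau_0$. If $\tau_0=(t^2n)^{-2/D}$, we have $\pi(S)\le t^2/2$. If $\tau_0=(an)^{-2/(D+2)}$, we have $\kappa\pi(S)\le\tau_0$. In both cases $\Psi(t^2/2)\lesssim\tau_0$.

(ii) Here $\lambda_n\ge-1/3$, so Proposition 4.3 applies with $k=1$. Also $1-\lambda\sim4\pi^2/(3n^2)$. Write $\nu=\nu(\kappa)$ and $\nu_0=(4\pi^2\kappa^2/(3n^2))^{1/3}$. It suffices to show $\nu\sim\nu_0$.

For $3\le\ell<n$, take $f_j=1-\cos(2\pi j/\ell)$ on $0\le j\le\ell$, and zero elsewhere. This gives

$$\nu\le\tfrac49\sin^2(\pi/\ell)+\frac{2\kappa\ell}{3n}. \tag{8}$$

With $\ell^3\sim4\pi^2n/(3\kappa)$, we get $\nu\le(1+o(1))\nu_0$.

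Now let $f$ attain $\nu$. If $f$ were strictly positive, then $(I-G+\kappa ee^\top)f=\nu f$, and pairing with $e$ would give $\nu=\kappa$. So $f$ has a zero once $\nu<\kappa$. Cut the cycle there, interpolate linearly, and extend by zero to a function $F$ on $\mathbb R$. Then

$$\int F'^2=3\|f\|_E^2,\qquad\Big(\int F\Big)^2=n\langle f,e\rangle^2,\qquad\int F^2=1-\tfrac12\|f\|_E^2\ge1-\tfrac\nu2 .$$

The sharp Nash inequality on the line [13] states that

$$\Big(\int F^2\Big)^3\le\frac{27}{16\pi^2}\Big(\int F'^2\Big)\Big(\int|F|\Big)^4\qquad\text{for }F\in H^1\cap L^1.$$

Combining it with $(x+y)^3\ge27xy^2/4$, for $x=\|f\|_E^2$ and $y=\kappa\langle f,e\rangle^2$, gives

$$\nu\ge\nu_0(1-\nu/2). \tag{9}$$

This proves (ii). ∎

For $n=10^4$ and $\kappa=99$, inequality (8) with $\ell=11$ and inequality (9) give $0.103\le\nu\le0.108$. Proposition 4.3 then yields the figures quoted in Section 1.

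## Appendix C. Proofs in Section 5

### C.1. A Convergence Lemma

A *system* consists of the following data, which depend only on the parity of $l$:

- finite-dimensional Euclidean spaces $E_l$;
- linear maps $K_l:E_l\to E_{l+1}$ with $K_{l+1}=K_l^\top$;
- maps $J_l(h)=B_lh+\sum_g\min\{\langle g,h\rangle,0\}\,g$, where $B_l\succ0$ and $g$ runs over a finite list in $E_l$.

An *orbit* is a sequence with $J_{l+1}(h^{l+1})=K_lh^l$. We omit subscripts on maps, and put $N(h)=\langle h,J(h)\rangle^{1/2}$ and $N_l=N(h^l)$.

The map $J$ is half the gradient of the strongly convex function $N^2$. It therefore has a Lipschitz, positively homogeneous inverse. Cauchy–Schwarz and strong convexity give, for some $c_0>0$,

$$\langle v,J(u)\rangle\le N(u)N(v), \tag{10}$$

$$1-\langle v,J(u)\rangle\ge c_0\|u-v\|^2\qquad\text{if }N(u)=N(v)=1. \tag{11}$$

Comparing the terms for each $g$ shows that

$$\langle u,J(v)\rangle=\langle J(u),v\rangle\qquad\text{for all $v$ sufficiently near }u. \tag{12}$$

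**Lemma C.1.** *Consider an orbit.*

*(i) If $h^1\ne0$, then $N_{l+1}/N_l$ is nondecreasing with a limit $r\in(0,\infty)$. Moreover $r^{-l}h^l-u^l\to0$ for a 2-periodic sequence with $N(u^0)=N(u^1)>0$ and $rJ(u^{l+1})=Ku^l$.*

*(ii) For each parity and each $g$ in its list, $\langle g,h^l\rangle$ is eventually nonnegative or eventually nonpositive along that parity.*

*Proof.* (i) By (10),

$$N_l^2=\langle h^l,Kh^{l-1}\rangle=\langle h^{l-1},J(h^{l+1})\rangle\le N_{l-1}N_{l+1}.$$

So the ratios are positive and nondecreasing. They are bounded because $J^{-1}$ is Lipschitz. Rescale $K$ and the orbit so that $r=1$. Then $N_l$ is nonincreasing.

Put $v^l=h^l/N_l$. The last display gives $\langle v^{l-1},J(v^{l+1})\rangle\to1$, so $v^{l+1}-v^{l-1}\to0$ by (11). A subsequential limit $u^0$ of the even $v^l$ therefore generates a 2-periodic orbit $u^l$ with $N(u^l)=1$.

Let $c_l=\langle J(u^l),h^l\rangle$. If $c_l/N_l$ is close enough to $1$, then $v^l$ is near $u^l$ by (11), and so $v^{l+1}$ is near $u^{l+1}$. In that case (12) gives

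$$c_l=\langle u^{l+1},Kh^l\rangle=\langle u^{l+1},J(h^{l+1})\rangle=c_{l+1},$$

and hence $c_{l+1}/N_{l+1}\ge c_l/N_l$.

Along the subsequence, $c_l/N_l\to1$. By induction, $c_l$ eventually equals a constant $c>0$, and $c_l/N_l$ increases to $1$. Thus $N_l\to c$ and $v^l-u^l\to0$. Replacing $u^l$ by $cu^l$ proves (i).

(ii) We induct on $\dim E_0+\dim E_1$ plus the total length of the two lists. The claim is trivial if $h^1=0$. Otherwise apply (i), normalized so that $r=1$.

Suppose $\langle g,u^l\rangle\ne0$ for some $g$ and its parity. Then $\langle g,h^l\rangle$ eventually has constant sign along that parity. A tail of the orbit is an orbit of the system in which this term is deleted or absorbed into $B_l$. The induction hypothesis applies.

Otherwise all $\langle g,u^l\rangle$ vanish, so $J(h-u^l)=J(h)-J(u^l)$ for every $h$. Hence $w^l=h^l-u^l$ is an orbit with $\langle g,w^l\rangle=\langle g,h^l\rangle$. Since $\langle J(u^l),h^l\rangle$ eventually equals its limit $N(u^l)^2$, the vector $w^l$ eventually lies in $J(u^l)^\perp$. Compressing the maps and projecting the vectors $g$ onto these hyperplanes gives a smaller system, which has a tail of $w^l$ as an orbit. The induction hypothesis applies again. ∎

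### C.2. Proof of Theorem 5.1

**Step 1: generic limits are stable.** On $E=\{H:He=0\}$, put $KH=WHG$ and $J(H)=\sigma^{-1}(H)_\perp$. The map $K$ is self-adjoint and nonzero. Since $\sigma^{-1}(x)=x+\kappa\min\{x,0\}$, these data form a system. Its vectors $g$ are $\sqrt\kappa$ times the projections onto $E$ of the coordinate matrices, and $N^2=q$. The sequence $H^0_\perp,H^1,H^2,\dots$ is an orbit. We exclude the proper subspace of inputs with $KH^0_\perp=0$.

Write $\sigma^{-1}(H^l)=T^l\odot H^l$ with $T^l\in\{1,1/a\}^{d\times n}$. By Lemma C.1(ii), the $T^l$ can be chosen 2-periodic for $l>l_0$, with $l_0$ even. There are countably many such sequences. Fix one, and consider the inputs that follow it.

Let $A_l$ be the positive definite operator $V\mapsto(T^l\odot V)_\perp$ on $E$. Let $A_{\rm ev}$ and $A_{\rm od}$ be its eventual values at even and odd $l$. With $R=A_{\rm od}^{-1/2}KA_{\rm ev}^{-1/2}$,

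$$A_{\rm od}^{1/2}H^{l_0+1+2j}=(RR^\top)^jY,\qquad Y=A_{\rm od}^{-1/2}\,KA_{l_0}^{-1}\cdots KA_1^{-1}\,KH^0_\perp .$$

Each $KA_l^{-1}K$ is self-adjoint with the same kernel as $K$, and hence the same range. So the linear map $H^0\mapsto Y$ is onto the range of $R$. Outside a proper subspace of inputs, $Y$ has a nonzero component in the top eigenspace of $RR^\top$. The growth rate in Lemma C.1 is then $r=\|R\|_2$. We exclude all these subspaces.

Stack the even and odd limits $U^0,U^1$ of $r^{-l}H^l$ into $U\in\mathbb R^{2d\times n}$. Stack the corresponding eventual values of $T^l$ into $T$. Define the self-adjoint operator

$$\mathcal QV=T\odot V-\hat WVG,\qquad\hat W=\frac1r\begin{pmatrix}0&W\\W&0\end{pmatrix}.$$

Lemma C.1(i) and the equality $r=\|R\|_2$ give, for some $b\in\mathbb R^{2d}$,

$$Ue=0,\qquad T\odot U=\sigma^{-1}(U),\qquad\mathcal QU=be^\top, \tag{13}$$

$$\langle V,\mathcal QV\rangle\ge0\quad\text{whenever }Ve=0. \tag{14}$$

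The spectrum of $\hat W$ is symmetric about $0$. Testing (14) with a product of eigenvectors of $\hat W$ and $G$ therefore gives $\lambda\|\hat W\|_2\le1/a$. Hence

$$\|\mathcal Q\|_2\le M:=1/a+\|\hat W\|_2\le\frac2{a\lambda}.$$

**Step 2: the constraint in (14) can almost be removed.** We claim that

$$\mathcal Q\succeq-3M\theta I. \tag{15}$$

Let $\Phi=\sum_k\phi_k\phi_k^\top$ attain $\theta=\eta+\delta$, where $\eta=\|G-\Phi\odot G\|_2$ and $\delta=\|\Phi\odot ee^\top\|_2$. For any $F\in\mathbb R^{2d\times n}$, write $F_k=F\operatorname{diag}(\phi_k)$. Since $\Phi$ has unit diagonal,

$$\sum_k\langle F_k,\mathcal QF_k\rangle=\langle F,\mathcal QF\rangle+\langle F,\hat WF(G-\Phi\odot G)\rangle\le\langle F,\mathcal QF\rangle+M\eta\|F\|^2. \tag{16}$$

We also have

$$\sum_k\|F_ke\|^2=\langle F,F(\Phi\odot ee^\top)\rangle\le\delta\|F\|^2. \tag{17}$$

Let $F'=T\odot F-\hat WF$. Then $\|F'\|\le M\|F\|$, and $(\mathcal QF_k)e=F'_ke$ because $Ge=e$. Applying (14) to $F_k-F_kee^\top$ gives

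$$\langle F_k,\mathcal QF_k\rangle\ge2\langle F'_ke,F_ke\rangle-M\|F_ke\|^2 .$$

By Cauchy–Schwarz and (17), used for $F$ and for $F'$, the sum of the right sides is at least $-3M\delta\|F\|^2$. Together with (16), this proves (15).

**Step 3: the spread is small.** The spectrum of $\mathcal Q$ lies in $[-3M\theta,M]$, so $(MI-\mathcal Q)(\mathcal Q+3M\theta I)\succeq0$. By (13), $\langle U,\mathcal QU\rangle=0$. Therefore

$$\|b\|^2=\|\mathcal QU\|^2\le3M^2\theta\|U\|^2 .$$

Multiplying $\mathcal QU=be^\top$ by $e$ gives $b=\sigma^{-1}(U)e=-\kappa U^-e=-\frac\kappa2|U|e$. Hence

$$\|\,|U|e\,\|^2\le\frac{12M^2\theta}{\kappa^2}\|U\|^2\le\frac{48\,\theta}{(1-a)^2\lambda^2}\|U\|^2 .$$

Finally, $q(U^0)=q(U^1)$ gives $\|U\|^2\le(2/a)\|U^j\|^2$ for $j=0,1$. The stated bound follows for $p(U^0)^2$ and $p(U^1)^2$, which are the limit points of $p(H^l)^2$. ∎

### C.3. Proof of Corollary 5.2

On large graphs of bounded degree, $\lambda$ is bounded away from zero because $\operatorname{Trace}G\ge n/\max_id_i$. So it suffices to bound $\theta$.

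(i) Let $f$ attain $\nu(1)$, and put $\Phi_{ij}=\sum_xf_{i-x}f_{j-x}$. The matrices $G-\Phi\odot G$ and $\Phi\odot ee^\top$ are symmetric and entrywise nonnegative. Their row sums are constant, equal to $\|f\|_E^2$ and $\langle f,e\rangle^2$ respectively. Hence $\theta\le\nu(1)\le\nu(\kappa)$. Applying (5) to a cube of side $\lfloor n^{1/(D+2)}\rfloor$ gives $\nu(\kappa)=O(n^{-2/(D+2)})$.

(ii) We use the following theorem [18, 19]. There is an absolute constant $C$ such that, for every $\ell\ge1$, every planar graph has a random partition with two properties: nodes in the same part are at distance at most $\ell$, and each edge is cut with probability at most $C/\ell$.

Let $\Phi_{ij}$ be the probability that $i$ and $j$ share a part, and let $\Delta=\max_id_i$. Entrywise, $0\le G-\Phi\odot G\le(C/\ell)G$. The matrix $\Phi\odot ee^\top$ is an average of block-diagonal matrices, each of norm at most the largest volume of a part. Thus $\theta\le C/\ell+\Delta^{\ell+1}/n$. Take $\ell=\lfloor\frac12\log_\Delta n\rfloor$.

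*Sharpness.* Let $d=1$ and $W=1$, and let the torus be large enough that $\nu=\nu(\kappa)<1/2$. By Lemma B.1(ii), the inputs with $\langle h^0_\perp,Gh^0_\perp\rangle>(1-2\nu)q(h^0_\perp)$ form a nonempty open set. For these inputs, (10) gives $N_1\ge(1-2\nu)N_0$.

We have $N_{l+1}^2=\langle h^{l+1},Gh^l\rangle\le N_{l+1}\|Gh^l\|$. Lemma C.1(i) therefore gives, for $l\ge1$,

$$\|Gh^l\|\ge N_{l+1}\ge(1-2\nu)N_l\ge(1-2\nu)\|h^l\| .$$

Lemma 4.1(ii) provides a set $S$ with $\pi(S)\le4p(h^l)^2$ and $\mu(S)\le8\nu/(1+\lambda_n)$. By (7), $|S|\gtrsim n^{D/(D+2)}$. Hence $p(h^l)^2\gtrsim n^{-2/(D+2)}$ for every $l\ge1$. ∎

## References

[1] S.-H. Wang, J. Baker, C. Hauck, B. Wang. Learning to control the smoothness of graph convolutional network features. arXiv:2410.14604, 2024.

[2] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

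[4] C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.

[5] K. Zhang, P. Deidda, D. Higham, F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591, 2025.

[6] L. Zhao, L. Akoglu. PairNorm: Tackling oversmoothing in GNNs. ICLR, 2020.

[7] C. Yang, R. Wang, S. Yao, S. Liu, T. Abdelzaher. Revisiting over-smoothing in deep GCNs. arXiv:2003.13663, 2020.

[8] M. Scholkemper, X. Wu, A. Jadbabaie, M. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. ICLR, 2025.

[9] F. Di Giovanni, J. Rowbottom, B. Chamberlain, T. Markovich, M. Bronstein. Understanding convolution on graphs via energies. TMLR, 2023.

[10] J. von Neumann. A model of general economic equilibrium. Rev. Econ. Stud. 13, 1945.

[11] R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc. 17, 1966.

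[12] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electron. J. Probab. 11, 2006.

[13] E. Carlen, M. Loss. Sharp constant in Nash's inequality. Int. Math. Res. Not., 1993.

[14] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. Discrete Math. 30, 1980.

[15] D. Boyd. The power method for $\ell^p$ norms. Linear Algebra Appl. 9, 1974.

[16] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

[17] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. Invent. Math. 139, 2000.

[18] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. STOC, 1993.

[19] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. SoCG, 1999.
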